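\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\title{When is the Quantum Sanov Theorem Universal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cc}{{\mathbb C}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\St}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
We determine the sets $\Psi$ of finite-dimensional i.i.d.\ quantum sources for which one sequence of typical subspaces attains the Sanov rate against every faithful reference state. They are the sets with unitarily invariant closure. If only the closed convex hull of $\Psi$ is invariant, the unavoidable worst-case loss of rate is positive but at most $\ln d$, where $d$ is the dimension. In all other cases it is infinite. One sequence is optimal throughout some neighbourhood of a faithful reference if and only if all nearby references commute with their relative entropy projections onto the closure of $\Psi$. For a single null state and the Gibbs states of a convex set of Hamiltonians, a common optimal sequence exists if and only if the null state vanishes on the commutators of the Lie algebra generated by these Hamiltonians. For a single null state of a qubit we list all sets of faithful references that admit a common optimal sequence.
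\end{abstract}

\section{Introduction}

This article asks how much the typical subspaces of the quantum Sanov theorem need to know about the reference source.

Classically they need to know nothing. Given a set $\Omega$ of distributions on a finite alphabet, collect the strings whose empirical distribution is close to $\Omega$. These sets are typical for each member of $\Omega$, and their probability under any i.i.d.\ reference source of full support decays at the best possible rate (cf.\ \cite{hoeffding}). They are thus \emph{universal} both in the member of $\Omega$ and in the reference.

For two quantum sources the best rate is the quantum relative entropy \cite{hp,on}. Bjelakovi\'c, Deuschel, Kr\"uger, Seiler, Siegmund-Schultze and Szko\l a \cite{sanov} proved that the first kind of universality holds for every set $\Psi$ of states (see also \cite{hayashi,noetzel}). They also showed that the second kind can fail, by testing one pure qubit state against an arc of pure references.

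This failure has since been made quantitative. The worst-case rate against a set of i.i.d.\ references is a regularized quantity, which can be smaller than the least relative entropy \cite{bbh}, and this happens already for two references \cite{msw}. Hayashi and Fang \cite{hf} computed the rate against the phase rotations of a faithful state. It is the reverse sandwiched relative entropy, which is the rate function of Keyl's estimation scheme \cite{keyl}. The work closest to ours is that of Ferrezuelo-Oteo, Vazquez-Vilar and Koch \cite{fvk}. They show that a \emph{single} null state, unless it is maximally mixed, has no sequence of tests that is optimal against all references. They also identify Keyl's rate as the best unitarily invariant guarantee.

Our question is the complementary one: for which sets $\Psi$, and with how much prior knowledge of the reference, does the classical theorem hold in full? We give necessary and sufficient conditions in four situations, always in finite dimension and for faithful references.

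If nothing is known about the reference, universality holds exactly when the closure of $\Psi$ is unitarily invariant. Moreover, the price of not knowing the reference is either at most $\ln d$ or infinite, and the convex hull of $\Psi$ decides which (Theorem \ref{global}). If the reference is known up to a sufficiently small error, the condition is that all nearby references commute with their nearest states in $\overline\Psi$ (Theorem \ref{local}). Both results hold for arbitrary $\Psi$. For a single null state and an exponential family of references the condition is Lie algebraic (Theorem \ref{gibbs}). It yields families of dimension $d(d-1)/2$, non-commuting for $d\ge3$, on which one sequence is optimal. For a single null state of a qubit we treat arbitrary sets of references (Theorem \ref{qubit}). We do not give a criterion for all pairs of sets in higher dimension.

That unitary invariance suffices is a consequence of the spectrum estimation of Keyl and Werner \cite{kw}. To our knowledge the converse, the dichotomy for the price and the other three characterizations are new. The sources of the techniques are indicated where they are used.

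\section{Universal versions of the quantum Sanov theorem}

Let $\St$ be the set of density matrices on $\cc^d$ and $\St_+$ the set of faithful ones. We write $\psi(X)=\tr\psi X$, use natural logarithms, and denote the operator norm by $\|\cdot\|$. The von Neumann entropy is $S(\psi)$. The relative entropy is $S(\psi,\vphi)=\tr\psi(\ln\psi-\ln\vphi)$, with the value $\infty$ unless $\operatorname{supp}\psi\le\operatorname{supp}\vphi$.

Throughout, $\Psi\subseteq\St$ is non-empty and $S(\Psi,\vphi):=\inf_{\psi\in\Psi}S(\psi,\vphi)$. For $\vphi\in\St_+$, a minimizer of $S(\cdot,\vphi)$ on $\overline\Psi$ is called a \emph{nearest state}. For a self-adjoint matrix $L$ and a set $K$ of such matrices put
\[
\gamma_L:=\frac{e^L}{\tr e^L},\qquad \Phi_K:=\{\gamma_L:L\in K\},\qquad
F(L):=\max_{\psi\in\overline\Psi}\,\bigl(S(\psi)+\psi(L)\bigr).
\]
The function $F$ is convex and $1$-Lipschitz, and
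\begin{equation}\label{legendre}
S(\Psi,\gamma_L)=\ln\tr e^L-F(L).
\end{equation}

A sequence $T=\{T_n\}$ of operators $0\le T_n\le\idn$ on $(\cc^d)^{\otimes n}$ is \emph{typical} if $\psi^{\otimes n}(T_n)\to1$ for each $\psi\in\Psi$. It is \emph{uniformly typical} if this convergence is uniform on $\Psi$. Its rate at a matrix $a\ge0$ is
\[
r_T(a):=\liminf_{n\to\infty}-\frac1n\ln\tr (T_na^{\otimes n}).
\]

\begin{theorem}[Quantum Sanov Theorem, \cite{sanov,on}]\label{known}
For each $\vphi\in\St$ there is a typical sequence $p$ of projections with $r_p(\vphi)=S(\Psi,\vphi)$. Every typical sequence $T$ satisfies $\limsup_n-\frac1n\ln\vphi^{\otimes n}(T_n)\le S(\Psi,\vphi)$.
\end{theorem}

For a non-empty $\Phi\subseteq\St_+$ we call the pair $(\Psi,\Phi)$ \emph{universal} if one uniformly typical sequence of projections $p_n$ satisfies
\[
\lim_{n\to\infty}-\frac1n\ln\vphi^{\otimes n}(p_n)=S(\Psi,\vphi),\qquad\forall\vphi\in\Phi.
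\]
By Theorem \ref{known} it is enough to check $r_p(\vphi)\ge S(\Psi,\vphi)$. The \emph{price of universality} is
\[
\Delta(\Psi,\Phi):=\inf_{T\ \mathrm{typical}}\ \sup_{\vphi\in\Phi}\ \bigl(S(\Psi,\vphi)-r_T(\vphi)\bigr),
\]
and we call the supremum the \emph{loss} of $T$. A universal pair has price zero. Our first main result concerns a completely unknown reference.

\begin{theorem}[Unknown reference]\label{global}
Let $\Psi\subseteq\St$.
\begin{enumerate}
\item If $\overline\Psi$ is unitarily invariant, then $(\Psi,\St_+)$ is universal.
\item If $\overline\Psi$ is not unitarily invariant but its convex hull is, then
\[0<\Delta(\Psi,\St_+)\le\ln d.\]
\item If the convex hull of $\overline\Psi$ is not unitarily invariant, then $\Delta(\Psi,\St_+)=\infty$.
\end{enumerate}
\end{theorem}

The first example in the last section shows that $\ln d$ cannot be replaced by anything below $\ln(d-1)$. The next theorem decides whether optimal subspaces can tolerate a small error in the reference.

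\begin{theorem}[Approximately known reference]\label{local}
For $\Psi\subseteq\St$ and $\vphi_0\in\St_+$ the following are equivalent.
\begin{enumerate}
\item[(a)] $(\Psi,U)$ is universal for some neighbourhood $U\subseteq\St_+$ of $\vphi_0$.
\item[(b)] $\Delta(\Psi,U)=0$ for some neighbourhood $U\subseteq\St_+$ of $\vphi_0$.
\item[(c)] Every $\vphi$ in some neighbourhood of $\vphi_0$ commutes with all its nearest states.
\item[(d)] On some neighbourhood of $\vphi_0$, the rate $S(\Psi,\vphi)$ depends only on the eigenvalues of $\vphi$.
\end{enumerate}
\end{theorem}

In spite of (d), measuring the spectrum does not prove this theorem. For a qubit, let $\Psi$ be the radius from the centre of the Bloch ball to the south pole. Every faithful $\vphi$ in the open northern half has $\idn/2$ as its only nearest state, so the theorem applies. Yet $\Psi$ contains states of every spectrum.

By a \emph{Lie algebra} we shall mean a real vector space of self-adjoint matrices which is closed under $(X,Y)\mapsto i[X,Y]$.

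\begin{theorem}[Exponential families]\label{gibbs}
Let $\psi\in\St$, let $K$ be a non-empty convex set of self-adjoint matrices, and let $\hh$ be the Lie algebra generated by $K$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Delta(\{\psi\},\Phi_K)=0$.
\item[(b)] $\psi([X,Y])=0$ for all $X,Y\in\hh$.
\item[(c)] $(\{\psi\},\Phi_\hh)$ is universal, and hence so is $(\{\psi\},\Phi_K)$.
\end{enumerate}
\end{theorem}

For a qubit no assumption on the shape of $\Phi$ is needed. The null state $\idn/2$ is covered by Theorem \ref{global}.

\begin{theorem}[One qubit]\label{qubit}
Let $d=2$ and let $\psi$ have the Bloch vector $bw$, where $|w|=1$ and $0<b\le1$. For $\Phi\subseteq\St_+$ let $D$ be the set of directions, other than $w$, of the non-zero Bloch vectors of states in $\Phi$. Then $(\{\psi\},\Phi)$ is universal if $\#D\le1$, or if $D=\{m_1,m_2\}$ and $w$ lies on a shortest great circle arc from $m_1$ to $m_2$. In all other cases $\Delta(\{\psi\},\Phi)>0$.
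\end{theorem}

All necessary conditions for price zero will be drawn from one auxiliary lemma. Its proof combines the R\'enyi bound of \cite{on} with interpolation of the Stein--Hirschman type, as used for trace inequalities in \cite{sbt}. The rotations $\vphi^{it}\psi\vphi^{-it}$ also appear in the additivity criterion of Beigi, Rubboli and Tomamichel \cite{brt}, which concerns alternatives that are closed under tensor products.

\begin{lemma}\label{rigid}
If $\Delta(\Psi,\Phi)=0$, there is a closed set $Z$ with $\Psi\subseteq Z\subseteq\St$ such that for all $x\in Z$ and $\vphi\in\Phi$:
\begin{enumerate}
\item $S(x,\vphi)\ge S(\Psi,\vphi)$;
\item if equality holds, then $\vphi^{it}x\vphi^{-it}\in Z$ for all $t\in\rr$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
Let $T^1,T^2,\dots$ be any typical sequences and put $r:=\liminf_j r_{T^j}$. Then $r\ge0$ on $\St$ and $r=0$ on $\Psi$. Moreover $r$ is decreasing in the operator order, and $r(ca)=r(a)-\ln c$ for $c>0$. Hence $r$, like each $r_{T^j}$, is finite and continuous on the positive definite matrices. Define
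\begin{align*}
Z&:=\{x\in\St:\ r(\vphi)\le S(x,\vphi)\ \textrm{ for all }\vphi\in\St_+\},\\
r_*(x)&:=\lim_{\eta\searrow0}\ \inf\{r(y):\ y\in\St_+,\ \|y-x\|<\eta\},\qquad x\in\St.
\end{align*}
The set $Z$ is closed, and $r_*$ is non-negative and lower semi-continuous.

For $1<\alpha\le2$ the quantity $S_\alpha(y,\vphi):=\frac1{\alpha-1}\ln\tr y^\alpha\vphi^{1-\alpha}$ is additive under tensor products and does not increase under measurements \cite{petz}. Applying this to $\{T^j_n,\idn-T^j_n\}$ gives
\[
r(\vphi)\le S_\alpha(y,\vphi)+\frac{\alpha}{\alpha-1}\,r(y),\qquad y\in\St,\ \vphi\in\St_+.
\]
Now $S_\alpha(y,\vphi)$ is continuous in $y$ and tends to $S(y,\vphi)$ as $\alpha\searrow1$. Therefore $Z$ contains $\Psi$ and all zeros of $r_*$.

Fix $x\in Z$ and $\vphi\in\St_+$, and write $x_t:=\vphi^{it}x\vphi^{-it}$. We claim that
\begin{equation}\label{strip}
r(\vphi)+\frac\pi2\int_{-\infty}^{\infty}\frac{r_*(x_t)}{\sinh^2\pi t}\,dt\le S(x,\vphi).
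\end{equation}
Let $0<s<1$ and $\eps:=s^2$. Consider the $d\times2d$ matrix
\[
B(z):=\bigl(\vphi^{z/2}x^{(1-z)/2},\ (\eps\vphi)^{1/2}\bigr),\qquad a(z):=B(z)B(z)^*,
\]
where powers of $x$ are taken on its support. The number $\tr T^j_na(z)^{\otimes n}$ is the squared Hilbert--Schmidt norm of the entire function $(T_n^j)^{1/2}B(z)^{\otimes n}$. So for $T^j_n\ne0$ its logarithm is subharmonic. It is also bounded and continuous on the strip $0\le\operatorname{Re}z\le1$, where $\eps\vphi\le a(z)\le(1+\eps)\idn$.

On the left boundary line $a(2it)=x_t+\eps\vphi$, and on the right one $a(z)\le(1+\eps)\vphi$. Seen from the point $s$, the right line has harmonic measure $s$, and the left line has the density $\sin\pi s/(\cosh2\pi t-\cos\pi s)$ in $t$. The Poisson inequality, followed by Fatou's lemma in $n$ and then in $j$, yields
\begin{equation}\label{poisson}
s\,r(\vphi)+\int r\Bigl(\frac{x_t+\eps\vphi}{1+\eps}\Bigr)\frac{\sin\pi s}{\cosh2\pi t-\cos\pi s}\,dt\le r(a(s))+\ln(1+\eps).
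\end{equation}

Since $x\in Z$, homogeneity gives $r(a(s))\le\tr x(\ln x-\ln a(s))$. The positive matrix $a_0(s):=\vphi^{s/2}x^{1-s}\vphi^{s/2}$ depends smoothly on $s\in\rr$, has constant rank, and equals $x$ at $s=0$. Choose smooth functions $f$ and $\chi\ge0$ with $(f,\chi)=(\ln,0)$ near the positive eigenvalues of $x$ and $(f,\chi)=(0,1)$ near $0$. If $c$ is the least eigenvalue of $\vphi$, then for small $s$
\[
\ln a(s)\ge\ln(a_0(s)+c\eps\idn)\ge f(a_0(s))+\ln(c\eps)\,\chi(a_0(s)).
\]
The smooth non-negative function $\tr x\chi(a_0(s))$ vanishes at $0$, so it is $O(s^2)$. The function $\tr xf(a_0(s))$ has at $0$ the value $\tr x\ln x$ and the derivative $\tr xf'(x)a_0'(0)=-S(x,\vphi)$. Hence
\[
r(a(s))\le s\,S(x,\vphi)+O(s^2\ln(1/s)).
\]
Dividing (\ref{poisson}) by $s$ and using Fatou's lemma for $s\searrow0$ proves (\ref{strip}).

Finally choose $T^j$ with loss at most $1/j$. Then $r\ge S(\Psi,\cdot)$ on $\Phi$, which gives the first item. In the case of equality, (\ref{strip}) forces $r_*(x_t)=0$ for almost all $t$, and then for all $t$ by lower semi-continuity. Thus $x_t\in Z$. $\qquad\Box$

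\section{Proofs of the universality theorems}

We first record two known estimates. Let $\kappa_n:=(n+1)^{d^2}$. Let $P_\lambda$ be the isotypic projections of the representation $u\mapsto u^{\otimes n}$ of $U(d)$, labelled by the Young diagrams $\lambda$ with $n$ boxes and at most $d$ rows. We write $H$ for the Shannon entropy and $\operatorname{spec}\psi$ for the decreasingly ordered spectrum.

\begin{proposition}\label{cited}
\begin{enumerate}
\item (\cite{kw,cm}, together with Pinsker's inequality.) For all $\lambda$ and all $\psi\in\St$,
\[
\tr P_\lambda\le\kappa_ne^{nH(\lambda/n)},\qquad
\psi^{\otimes n}(P_\lambda)\le\kappa_ne^{-n\|\lambda/n-\operatorname{spec}\psi\|_1^2/2}.
\]
\item (\cite{mahler}.) Every complex polynomial $q\neq0$ of degree at most $N$ satisfies
\[
\max_{|z|=1}\ln|q(z)|\le N\ln2+\frac1{2\pi}\int_0^{2\pi}\ln|q(e^{i\theta})|\,d\theta.
\]
\end{enumerate}
\end{proposition}

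For a Lie algebra $\hh$ let $G$ be the closure of the group generated by the $e^{iX}$, $X\in\hh$. It is compact and connected, and it acts on $\hh$ by conjugation. The next lemma measures the irreducible representations of $G$ and of $U(d)$ together. For the large deviations of such measurements compare \cite{duffield,bcv}.

\begin{lemma}\label{isotypic}
For every $\Psi$ and $\hh$ there are uniformly typical projections $p_n$ with
\[
\limsup_{n\to\infty}\frac1n\ln\tr p_n(e^L)^{\otimes n}\le\max_{g\in G}F(gLg^*),\qquad\forall L\in\hh.
\]
\end{lemma}

\noindent\textbf{Proof:}
As in \cite{sanov} we use that the operators $g^{\otimes n}$ span a space of dimension at most $\kappa_n$. It follows that the representation $g\mapsto g^{\otimes n}$ of $G$ has at most $\kappa_n$ isotypic projections $Q$, and that its irreducible components have dimension at most $\kappa_n$. Each $Q$ commutes with the $P_\lambda$ and with $(e^L)^{\otimes n}$, $L\in\hh$.

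Let $e^{\ell_Q(L)}$ be the largest eigenvalue of $(e^L)^{\otimes n}$ on the range of $Q$. For a state $x$ put $h_x(L):=\max_{g\in G}x(gLg^*)$. By Schur's lemma, for $s>0$,
\[
\int_G(ge^{sL}g^*)^{\otimes n}\,dg\ge\kappa_n^{-1}e^{s\ell_Q(L)}Q.
\]
Evaluate this in $x^{\otimes n}$ and use $e^t\le1+t+t^2$ for $|t|\le1$. For $s\|L\|\le1$ we get
\begin{equation}\label{weight}
\ell_Q(L)\le nh_x(L)+ns\|L\|^2+\frac1s\ln\frac{\kappa_n}{x^{\otimes n}(Q)}.
\end{equation}

Let $p_n$ be the sum of those $P_\lambda Q$ for which $\psi^{\otimes n}(P_\lambda Q)>\kappa_n^{-3}$ for some $\psi\in\Psi$. There are at most $\kappa_n^2$ pairs $(\lambda,Q)$, so $\psi^{\otimes n}(p_n)\ge1-\kappa_n^{-1}$ on $\Psi$. For a retained pair and a corresponding $\psi$, Proposition \ref{cited} and (\ref{weight}) with $s=n^{-1/2}$ give
\[
\tr P_\lambda Q(e^L)^{\otimes n}\le e^{\ell_Q(L)}\tr P_\lambda\le\exp\bigl(nh_\psi(L)+nS(\psi)+o(n)\bigr).
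\]
The error term is uniform in $\lambda$, $Q$ and $\psi$. Summing over the pairs proves the lemma. $\qquad\Box$

\begin{lemma}\label{flow}
Let $O$ be an open subset of a Lie algebra $\hh$. If $\Delta(\Psi,\Phi_O)=0$, then
\begin{equation}\label{infinitesimal}
dF_L(i[X,L])=0,\qquad\forall X\in\hh,
\end{equation}
at every $L\in O$ where $F|_\hh$ is differentiable. This property in turn implies that $F$ is constant along each arc $t\mapsto e^{itX}Le^{-itX}$, $X\in\hh$, which is contained in $O$.
\end{lemma}

\noindent\textbf{Proof:}
Let $L$ be such a point and $\psi$ a nearest state for $\gamma_L$. By Lemma \ref{rigid} the states $\psi_t:=e^{itL}\psi e^{-itL}$ belong to $Z$. By (\ref{legendre}) and the first item of that lemma,
\[
S(\psi)+\psi_t(L')\le F(L'),\qquad\forall L'\in O,
\]
with equality at $L'=L$. Thus $\psi_t(X)=dF_L(X)$ for all $t$ and all $X\in\hh$. Differentiation at $t=0$ gives $\psi(i[X,L])=0$, which is (\ref{infinitesimal}).

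The convex function $F|_\hh$ is differentiable almost everywhere, and conjugation preserves Lebesgue measure on $\hh$. Fix $X$. By Fubini's theorem, for almost every $L$ the Lipschitz function $t\mapsto F(e^{itX}Le^{-itX})$ has derivative zero at almost all times at which the curve is in $O$. The second assertion follows for these $L$, and for the others by continuity. $\qquad\Box$

\medskip
We prove Theorem \ref{global} in a more general form. Let $F_0(L):=\sup_{\psi\in\Psi}\psi(L)$ be the support function of $\Psi$, so that $F_0\le F\le F_0+\ln d$.

\begin{proposition}\label{lie}
Let $\Psi\subseteq\St$ and let $\hh$ be a Lie algebra.
\begin{enumerate}
\item If $F|_\hh$ is $G$-invariant, then $(\Psi,\Phi_\hh)$ is universal. Otherwise $\Delta(\Psi,\Phi_\hh)>0$.
\item If $F_0|_\hh$ is $G$-invariant, then $\Delta(\Psi,\Phi_\hh)\le\ln d$. Otherwise $\Delta(\Psi,\Phi_\hh)=\infty$.
\end{enumerate}
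\end{proposition}

\noindent\textbf{Proof:}
The first assertion of each item follows from Lemma \ref{isotypic} and (\ref{legendre}). Lemma \ref{flow} with $O=\hh$ completes the first item.

Suppose now that a typical sequence $T$ has finite loss $\delta$. Every element of $G$ lies in a torus. Hence $G$ is generated by circle subgroups $\{e^{i\theta X}\}$, where $X$ has integer eigenvalues. Fix such a subgroup, and let $N$ be the difference of the extreme eigenvalues of $X$. For $L\in\hh$ put $L_\theta:=e^{i\theta X}Le^{-i\theta X}$ and
\[
v_n(\theta):=-\frac1n\ln\gamma_{L_\theta}^{\otimes n}(T_n)\ge0.
\]
For large $n$ the argument of the logarithm is a positive trigonometric polynomial of degree at most $nN$. By Proposition \ref{cited} the non-negative function $v_n-\min v_n$ has mean at most $2N\ln2$ on the circle. For every interval $J\subseteq[0,2\pi]$ we obtain
\[
\frac1{|J|}\int_Jv_n(\theta)\,d\theta\le v_n(0)+\frac{4\pi N\ln2}{|J|}.
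\]
Apply Fatou's lemma and the bounds $S(\Psi,\cdot)-\delta\le r_T\le S(\Psi,\cdot)$ on $\Phi_\hh$. By (\ref{legendre}),
\[
F(L)\le\frac1{|J|}\int_JF(L_\theta)\,d\theta+\delta+\frac{4\pi N\ln2}{|J|}.
\]
The last two terms do not depend on $L$. Replace $L$ by $\beta L$, divide by $\beta$, let $\beta\to\infty$, and then shrink $J$ to a point. This gives $F_0(L)\le F_0(L_\theta)$ for all $L\in\hh$ and all $\theta$. Hence $F_0|_\hh$ is $G$-invariant. $\qquad\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{global}:}
Take for $\hh$ all self-adjoint matrices, so that $G=U(d)$ and $\Phi_\hh=\St_+$. The support function $F_0$ is invariant exactly when the convex hull of $\overline\Psi$ is. If $\overline\Psi$ is invariant, so is $F$.

Conversely, let $F$ be invariant, let $\psi\in\overline\Psi$, and put $\vphi:=(1-\eps)\psi+\eps\idn/d$. For every unitary $u$,
\[
S(\Psi,u\vphi u^*)=S(\Psi,\vphi)\le-\ln(1-\eps).
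\]
Letting $\eps\to0$, Pinsker's inequality shows that $u\psi u^*\in\overline\Psi$. The theorem now follows from Proposition \ref{lie}. $\qquad\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{local}:}
Again $G=U(d)$. Let $L_0:=\ln\vphi_0$ and let $K_\delta$ be the closed ball of radius $\delta$ around $L_0$ in the self-adjoint matrices. By (\ref{legendre}), condition (d) says that on some such ball $F$ takes equal values at unitarily equivalent points.

\smallskip
\noindent\textsl{1. The necessary conditions.}
Clearly (a) implies (b). Each of (b) and (c) implies (\ref{infinitesimal}) in a neighbourhood $O$ of $L_0$. For (b) this is Lemma \ref{flow}. For (c) it holds because $dF_L$ is the nearest state.

Let $L$ and $uLu^*$ lie in $K_\delta$, so that $\|uL_0u^*-L_0\|\le2\delta$. By compactness $u$ is close to a unitary commuting with $L_0$. Thus $u=e^{iX}e^{iY}$, where $[Y,L_0]=0$ and $\|X\|$ is uniformly small for small $\delta$. Conjugating first by $e^{itY}$ and then by $e^{itX}$, $0\le t\le1$, we join $L$ to $uLu^*$ inside $O$. So Lemma \ref{flow} gives (d).

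If (d) holds, $L$ is near $L_0$ and $\psi$ is a nearest state for $\gamma_L$, then $u\mapsto\psi(uLu^*)$ has a local maximum at $u=\idn$. Hence $[\psi,L]=0$, which is (c).

It remains to derive (a) from (d). We split each null state into a part to be treated by spectrum estimation and a part to be treated as if the reference were exactly $\vphi_0$.

\smallskip
\noindent\textsl{2. Splitting the null states.}
Let $F$ depend only on the eigenvalues on $K_{2\eps}$. We claim that there is a $c>0$ with the following property. Each $\psi\in\Psi$ is a convex combination $\psi=\mu x+(1-\mu)y$ of states such that
\begin{equation}\label{split}
S(\psi)+\mu h_x(L)+(1-\mu)\bigl(y(L_0)+c\bigr)\le F(L),\qquad\forall L\in K_c.
\end{equation}

Fix a flag $E$ of projections $E_1<\dots<E_d$ with $\tr E_k=k$, and put $e_k:=E_k/k$. By Ky Fan's principle $h_{e_k}(L)$ is the mean $M_k(L)$ of the $k$ largest eigenvalues of $L$. Let
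\[
I:=\{k:\ e_k(L_0)=M_k(L_0)\},\qquad \mathcal Y:=\operatorname{conv}\{e_k:k\notin I\}.
\]
Note that $d\in I$. The $E_k$ with $k\in I$ commute with $L_0$. They cut $L_0$ into diagonal blocks whose eigenvalues do not increase from one block to the next. Let $U_I$ be the group of block diagonal unitaries. Some $v\in U_I$ achieves $e_k(vL_0v^*)=M_k(L_0)$ for all $k$ at once. So for $y'\in\mathcal Y$ the point $v=\idn$ is not a global maximum of $v\mapsto y'(vL_0v^*)$ on $U_I$.

It is not a local maximum either. At a local maximum the block diagonal matrices $y'$ and $L_0$ would commute. Rotations in the plane of two common eigenvectors would show that their eigenvalues are similarly ordered within each block, and the maximum would then be global.

As $\mathcal Y$ is compact, there is therefore a $c_E\in(0,\eps/2]$ such that each $y'\in\mathcal Y$ has a $v\in U_I$ with
\begin{equation}\label{gain}
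\|vL_0v^*-L_0\|\le\eps,\qquad y'(vL_0v^*)\ge y'(L_0)+3c_E.
\end{equation}
Suppose that $\psi\in\Psi$ has a decreasingly ordered eigenflag $uEu^*$, where the unitary $u$ satisfies $\|u^*L_0u-L_0\|<c_E$. Then
\[
u^*\psi u=\mu x'+(1-\mu)y',\qquad x'\in\operatorname{conv}\{e_k:k\in I\},\quad y'\in\mathcal Y.
\]
Put $x:=ux'u^*$ and $y:=uy'u^*$, and take $v$ from (\ref{gain}). If $\mathcal Y$ is empty, take $\mu=1$ and $v=\idn$, and omit the terms with $y$ and $y'$.

Given $L\in K_{c_E}$, replace the ordered eigenvalues of $vL_0v^*$ by those of $L$, in an eigenbasis adapted to the blocks. The resulting matrix $L'$ is unitarily equivalent to $L$, and $\|L'-vL_0v^*\|\le c_E$ by Weyl's inequality. Also $e_k(L')=M_k(L)$ for $k\in I$. Consequently
\[
x'(L')=h_x(L),\qquad y'(L')\ge y'(L_0)+2c_E\ge y(L_0)+c_E,\qquad uL'u^*\in K_{2\eps}.
\]
Now $F(L)=F(uL'u^*)\ge S(\psi)+\psi(uL'u^*)$, which gives (\ref{split}) with $c_E$ in place of $c$. The admitted flags $uEu^*$ form a neighbourhood of $E$. Finitely many of these neighbourhoods cover the flag manifold, and the least of their constants $c_E$ proves the claim.

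\smallskip
\noindent\textsl{3. One reference for a block.}
Choose $0<\delta\le c$ so small that $e^L\le e^ce^{L_0}$ on $K_\delta$. Below, $C$ denotes constants independent of $\psi$, of $L\in K_\delta$ and of the block length $l$. As in \cite{bbh}, we dominate the references by a mixture with polynomially many terms. Let $N_l$ be a $1/l$-net in $K_\delta$ with $\#N_l\le Cl^{d^2}$, and put
\[
R_l:=\sum_{L\in N_l}\bigl(e^{L-F(L)}\bigr)^{\otimes l}.
\]
The map $L\mapsto e^{L-F(L)}$ is Lipschitz and uniformly positive definite on $K_\delta$. Hence
\begin{equation}\label{dominate}
\bigl(e^{L-F(L)}\bigr)^{\otimes l}\le e^CR_l,\qquad\forall L\in K_\delta.
\end{equation}
We show that for large $l$
\begin{equation}\label{block}
lS(\psi)+\psi^{\otimes l}(\ln R_l)\le C\sqrt l\,\ln l,\qquad\forall\psi\in\Psi.
\end{equation}

Split $\psi$ as in (\ref{split}). For $1\le m\le l$ define, with the isotypic projections $Q$ on $m$ sites,
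\[
W_m:=\sum_Q\max_{L\in K_\delta}\bigl(\ell_Q(L)-mh_x(L)\bigr)\,Q,
\]
and let $W_0:=0$. Then $(e^L)^{\otimes m}\le e^{mh_x(L)}e^{W_m}$ on $K_\delta$. The distribution $\{x^{\otimes m}(Q)\}_Q$ has entropy at most $\ln\kappa_m$. So (\ref{weight}) with $s=l^{-1/2}$ gives $x^{\otimes m}(W_m)\le C\sqrt l\,\ln l$.

On the remaining $l-m$ sites we use $e^L\le e^ce^{L_0}$. Together with (\ref{split}) this yields, for all $L\in K_\delta$,
\[
\bigl(e^{L-F(L)}\bigr)^{\otimes l}\le e^{-lS(\psi)+C|m-\mu l|}\ e^{W_m}\otimes\bigl(e^{L_0-y(L_0)}\bigr)^{\otimes(l-m)}.
\]
The right hand side does not depend on $L$. Sum over $N_l$ and use the operator monotonicity of the logarithm:
\[
\bigl(x^{\otimes m}\otimes y^{\otimes(l-m)}\bigr)(\ln R_l)\le-lS(\psi)+C|m-\mu l|+C\sqrt l\,\ln l.
\]
Since $R_l$ is permutation invariant, $\psi^{\otimes l}(\ln R_l)$ is the average of the left hand side over a binomial variable $m$ with parameters $l$ and $\mu$. The average of $|m-\mu l|$ is at most $\sqrt l$, and (\ref{block}) follows.

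\smallskip
\noindent\textsl{4. The projections.}
Fix a large $l$. Apply Lemma \ref{isotypic} in dimension $d^l$ to the set $\{\psi^{\otimes l}:\psi\in\Psi\}$ and the abelian Lie algebra $\rr\cdot\ln R_l$. By (\ref{block}) we obtain uniformly typical projections $q_k$ on $k$ blocks with
\[
\limsup_{k\to\infty}\frac1k\ln\tr q_kR_l^{\otimes k}\le C\sqrt l\,\ln l.
\]
For $n=kl+j$ with $0\le j<l$ let $p_n^{(l)}:=q_k\otimes\idn^{\otimes j}$. These projections are uniformly typical for $\Psi$, and by (\ref{dominate})
\[
\limsup_{n\to\infty}\ \sup_{L\in K_\delta}\Bigl(\frac1n\ln\tr p_n^{(l)}(e^L)^{\otimes n}-F(L)\Bigr)\le\frac{C\ln l}{\sqrt l}.
\]
Both properties are uniform, so we may put $p_n:=p_n^{(l(n))}$ with $l(n)\to\infty$ sufficiently slowly. This sequence is uniformly typical and optimal on $\Phi_{K_\delta}$, which is a neighbourhood of $\vphi_0$. $\qquad\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{gibbs}:}
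If (b) holds, then $t\mapsto\psi(e^{itX}Le^{-itX})$ has derivative zero for all $X,L\in\hh$. So $F|_\hh$ is $G$-invariant, and Proposition \ref{lie} gives (c). Clearly (c) implies (a).

Assume (a), take $Z$ from Lemma \ref{rigid}, and put
\[
Z_0:=\{x\in Z:\ S(x)=S(\psi),\ x(L')=\psi(L')\ \textrm{ for all }L'\in K\}.
\]
Then $\psi\in Z_0$. Let $x\in Z_0$ and let $L$ lie in the relative interior of $K$. As $S(x,\gamma_L)=S(\psi,\gamma_L)$, the state $x_t:=e^{itL}xe^{-itL}$ is in $Z$. By the first item of the lemma, the linear function $L'\mapsto x_t(L')-\psi(L')$ is non-positive on $K$. It vanishes at the relative interior point $L$, and hence on all of $K$. Thus $x_t\in Z_0$.

We can therefore apply any number of such rotations in succession. For $k\ge1$, relative interior points $L_1,\dots,L_k$ and $L'\in K$ we get
\[
\psi\bigl(e^{-it_1L_1}\cdots e^{-it_kL_k}L'e^{it_kL_k}\cdots e^{it_1L_1}\bigr)=\psi(L').
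\]
Differentiating once in each variable at zero gives $\psi([L_1,[\dots,[L_k,L']\dots]])=0$. The relative interior has the same linear span as $K$. By the Jacobi identity, every $[X,Y]$ with $X,Y\in\hh$ is then a complex linear combination of these nested commutators. This proves (b). $\qquad\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{qubit}:}
Let $\sigma$ be the vector of Pauli matrices. The faithful states of direction $m$ are the $\gamma_{\beta m\cdot\sigma}$ with $\beta>0$, and $F(\beta m\cdot\sigma)=S(\psi)+\beta b\,m\cdot w$.

\smallskip
\noindent\textsl{1. Necessity.}
Let $\Delta(\{\psi\},\Phi)=0$. For $m\in D$ consider the open cap $C_m:=\{\xi:m\cdot\xi>m\cdot w\}$ on the unit sphere. Its angular radius is $\theta_m:=\angle(m,w)>0$. Its boundary is the orbit of $w$ under rotations about $m$.

By the second item of Lemma \ref{rigid}, the states with Bloch vectors $b\xi$, $\xi\in\partial C_m$, belong to $Z$. By the first item, $\partial C_m\cap C_{m'}=\emptyset$ for all $m,m'\in D$. Caps are connected. So if two of them meet, each contains the other, and $m=m'$.

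For $m\ne m'$ disjointness gives $\angle(m,m')\ge\theta_m+\theta_{m'}$, and the triangle inequality forces equality. Thus $w$ is an interior point of a shortest arc from $m$ to $m'$. In particular the shortest arcs from $w$ to $m$ and to $m'$ start in opposite directions. This cannot hold for all pairs among three points, so $\#D\le2$.

\smallskip
\noindent\textsl{2. Sufficiency.}
Let $D=\{m_1,m_2\}$ be as in the theorem and $\theta_i:=\theta_{m_i}$, so that $\theta_1+\theta_2\le\pi$. Put $\eta:=n^{-1/3}$ and $\delta:=n^{-1/4}$. Let $\bar\sigma$ be the average of $\sigma$ over the $n$ sites.

Let $P$ be the sum of the $P_\lambda$ with $|(\lambda_1-\lambda_2)/n-b|\le\eta$. By Proposition \ref{cited}, $\psi^{\otimes n}(P)\to1$ and $\tr P\le e^{nS(\psi)+o(n)}$. On the range of $P$ we have $w\cdot\bar\sigma\le b+\eta$. Let $A_i:=m_i\cdot\bar\sigma-b\cos\theta_i$, and let $\Pi_i$ be the product of $P$ with the spectral projection $\{A_i\ge\delta\}$; the two factors commute. Hoeffding's inequality gives $\psi^{\otimes n}(\Pi_i)\le e^{-n\delta^2/2}$.

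On the range of $P$ the hypothesis on $w$ yields
\[
A_1\sin\theta_2+A_2\sin\theta_1=\sin(\theta_1+\theta_2)\,(w\cdot\bar\sigma-b)\le\eta.
\]
Let $\xi_i$ be unit vectors in the ranges of $\Pi_i$. For large $n$ it follows that $\langle\xi_1,A_2\xi_1\rangle\le0$, whereas $\langle\xi_2,A_2\xi_2\rangle\ge\delta$. Since $\|m_2\cdot\bar\sigma\|=1$, the trace norm distance $2(1-|\langle\xi_1,\xi_2\rangle|^2)^{1/2}$ of the two vector states is at least $\delta$. Therefore $\|\Pi_1\Pi_2\|\le1-\delta^2/8$.

For any two projections, the non-zero eigenvalues of $\Pi_1+\Pi_2$ are at least $1-\|\Pi_1\Pi_2\|$. Hence
\[
\Pi_1\vee\Pi_2\le8\delta^{-2}(\Pi_1+\Pi_2),
\]
and the projections $p_n:=P-\Pi_1\vee\Pi_2$ are typical for $\psi$. For each $m\in\{w,m_1,m_2\}$ the range of $p_n$ lies in the spectral subspace $\{m\cdot\bar\sigma\le b\,m\cdot w+\delta\}$. So for all $\beta\ge0$
\[
\tr p_n(e^{\beta m\cdot\sigma})^{\otimes n}\le e^{n\beta(b\,m\cdot w+\delta)}\tr P\le e^{nF(\beta m\cdot\sigma)+o(n)},
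\]
as required. For $\#D=1$ take $p_n:=P-\Pi_1$, and for empty $D$ take $p_n:=P$. $\qquad\Box$

\section{Two examples}

1. The bound $\ln d$ in Theorem \ref{global} is nearly sharp. Let $d\ge3$ and let $\psi$ be a projection of rank $d-1$, divided by $d-1$. Let $\Psi$ consist of $\psi$ and all pure states. Its convex hull is $\St$, so the price is at most $\ln d$.

Let $T$ be a typical sequence with loss $\delta$ on $\St_+$. Inequality (\ref{strip}) holds with $r=r_T$ and $x=\psi$, since its proof used only typicality. A unitary conjugate $y\ne\psi$ of $\psi$ has a different support, so $S(\psi,y)=\infty$ and $S(\Psi,y)=\ln(d-1)$. The set $\Psi$ is compact and the relative entropy is jointly lower semi-continuous. Hence $r_*(y)\ge\ln(d-1)-\delta$.

Choose a faithful $\vphi$ that does not commute with $\psi$. Then $\vphi^{it}\psi\vphi^{-it}\ne\psi$ for small $t\ne0$. The kernel in (\ref{strip}) is not integrable at $0$, so $\delta\ge\ln(d-1)$. Thus
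\[
\ln(d-1)\le\Delta(\Psi,\St_+)\le\ln d.
\]
The pure states alone have price zero, and the state $\psi$ alone has infinite price.

\medskip
2. Let $\psi$ have simple spectrum. We ask on how large a part of the $(d^2-1)$-dimensional manifold $\St_+$ one typical sequence for $\psi$ can be optimal. The references commuting with $\psi$ provide only $d-1$ dimensions.

Let $\hh$ consist of the self-adjoint matrices that are purely imaginary in a fixed eigenbasis of $\psi$. This is a Lie algebra with $G=SO(d)$, and $\psi$ vanishes on it. By Theorem \ref{gibbs} the pair $(\{\psi\},\Phi_\hh)$ is universal. The family $\Phi_\hh$ has dimension $d(d-1)/2$, and none of its members except $\idn/d$ commutes with $\psi$.

Conversely, let $\Delta(\{\psi\},\Phi)=0$ for an arbitrary set $\Phi\subseteq\St_+$, and let $\vphi,\vphi'\in\Phi$. By Lemma \ref{rigid} the function $t\mapsto\tr(\vphi^{it}\psi\vphi^{-it}\ln\vphi')$ is maximal at $t=0$, and so
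\[
\psi([\ln\vphi,\ln\vphi'])=0.
\]
The traceless parts of these logarithms therefore span an isotropic subspace of the antisymmetric form $\psi(i[X,Y])$. On the traceless self-adjoint matrices this form has rank $d(d-1)$ and a kernel of dimension $d-1$. Hence $\Phi$ is contained in an exponential family of dimension at most $d(d-1)/2+d-1$.

The largest dimension of a submanifold of $\St_+$ with a common optimal sequence for $\psi$ thus lies between $d(d-1)/2$ and $d(d+1)/2-1$. For large $d$, asymptotically one half of the parameters of the reference may remain unknown, and no more.

\end{document}
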